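\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[paper=a4paper,textwidth=170mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Sharp oracle inequalities and the exact price of boundedness in the high dimensional logistic model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of an arbitrary function $f_0$ in a logistic model by means of a dictionary divided into groups. We prove oracle inequalities for the excess risk with leading constant one, in expectation and in deviation, with no assumption on $f_0$, the design or the dictionary. For an approximation bounded by $B$ that uses $s$ of the $g$ groups and $d$ parameters, the remainder has order $[d\log(2+B\wedge\frac nd)+s\log\frac{eg}{s}]/n$. We show that this is the minimax rate, and that every estimator in the span of the dictionary, including the Lasso and the Group Lasso, pays at least $B$ in place of $\log B$. The method also determines the minimax excess risk of norm-constrained logistic regression with random design.
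\end{abstract}

\section*{Introduction}
Binary outcomes in medical and genetic studies are often nearly certain for part of the sample, so that some log-odds are large. The logistic loss has almost no curvature at such observations, and guarantees for sparse estimators deteriorate. We determine how much of this deterioration belongs to the problem itself.

Let $z_1,\dots,z_n$ be deterministic and let $Y_1,\dots,Y_n\in\{0,1\}$ be independent, with
\begin{equation}\label{model}
\PP(Y_i=1)=\pi(f_0(z_i)),\qquad \pi(t)=\frac{e^t}{1+e^t}.
\end{equation}
The unknown function $f_0$ is arbitrary and may take the values $\pm\infty$. It is compared with the combinations $f_\beta=\sum_j\beta_j\phi_j$ of a dictionary $\{\phi_1,\dots,\phi_p\}$, which is divided into $g$ groups.

In this setting Kwemou \cite{K} proved a fast oracle inequality for the Group Lasso with leading constant $1+\eta$. It assumes that $f_0$, the $\phi_j$ and the candidates $f_\beta$ are bounded, and that a restricted eigenvalue $\mu$ is positive. For $s$ active groups of size $m$, the remainder is proportional to $sm\log p/(\epsilon_0\mu^2n)$. Here $\epsilon_0$ is a lower bound on the variances of the $Y_i$, so $1/\epsilon_0$ has order $e^B$ when $|f_0|\le B$. That paper goes on to consider two questions. The first is whether the bounds on $f_0$ and $f_\beta$ can be dropped, which it does for linear $f_0$ under a weighted eigenvalue condition. The second is whether the benefit of grouping known for Gaussian noise \cite{LPVT} holds in the logistic model. We answer both at the level of minimax rates.

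\medskip\noindent\textbf{Previously known results.}
The fast rates of \cite{vdG,Bach} for the logistic Lasso depend on the curvature of the risk. So do the sharp aggregation bounds of Rigollet \cite{Rig} and the model selection bounds of Abramovich and Grinshtein \cite{AG}, whose optimality holds for fixed $\epsilon_0$.

The dependence on the bound has mostly been studied without sparsity, for random covariates in the unit ball of $\R^d$ and $\|\beta\|_2\le B$. Under misspecification, linear estimators of the log-odds cannot have excess risk $\mathrm{poly}(B)/n$ \cite{HKL}. Mixtures of logistic models achieve $d\log(Bn)/n$ \cite{KN,FKLMS,DCZ}, and van der Hoeven et al.\ \cite{HZC} obtained deviation bounds of this type. Mourtada and Ga\"iffas \cite{MG} removed the factor $\log n$, at the price of the rate $(d+B^2)/n$. When the design is known in advance, the cumulative regret has order $d\log n$ without any bound on $\beta$ \cite{QRZ}, and its worst case order is $d\log(en/d)$ \cite{CPZ}. Lower bounds on cumulative regret do not transfer to estimation, since they contain $\log n$ even for a single Bernoulli parameter. To our knowledge, every available fast bound pays either a logarithm of the sample size for each parameter or at least a power of $B$.

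We show that neither is needed. The cost of one parameter is the logarithm of the \emph{smaller} of $\|f_\beta\|_\infty$ and $n/d$. This holds with leading constant one for every $f_0$ (Theorems~\ref{main} and~\ref{dev}), and it cannot be improved even for linear $f_0$ (Theorem~\ref{minimax}). The upper bound $d\log(en/d)$ in expectation is essentially contained in \cite{QRZ,CPZ}. The new points are the bound free of $\log n$, its version in deviation, and the lower bounds for estimation. For the Euclidean problem above, we find that the minimax rate is $\frac dn\log(2+\frac{B}{\sqrt d}\wedge\frac nd)$ when $B\ge\sqrt d$ (Theorem~\ref{random}).

Section~\ref{s1} treats the expected excess risk and Section~\ref{s2} its deviations. Section~\ref{proofs} and the Appendix contain the proofs.

\medskip\noindent\textbf{Definitions and notations.}
With fixed design, a function $f$ is identified with the vector of its values $f_i=f(z_i)$, and $\|f\|_\infty=\max_i|f_i|$. For $I\subset\{1,\dots,n\}$ put
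\[
\ell_i(f)=\log(1+e^{f_i})-Y_if_i,\qquad L_I(f)=\sum_{i\in I}\ell_i(f),\qquad r_I(f)=\E L_I(f),
\]
where $f$ is held fixed in the expectation. The risk is $R=r_{\{1,\dots,n\}}/n$. Thus $e^{-\ell_i(f)}$ is the probability that $f$ gives to $Y_i$, and
\[
n\,[R(f)-R(f_0)]=\sum_{i=1}^n\kl\big(\pi(f_0(z_i)),\pi(f_i)\big),
\]
where $\kl$ is the Kullback--Leibler divergence between Bernoulli laws.

The set of groups on which $\beta$ does not vanish is $J(\beta)$. For a set $J$ of groups, $V_J\subset\R^n$ is the span of their functions, $d_J=\dim V_J$, and $w_J=2^{-|J|-1}\binom{g}{|J|}^{-1}$. Note that $\sum_Jw_J\le1$. With $J=J(\beta)$, the complexity of $\beta$ is
\begin{equation}\label{comp}
\mathcal C(\beta)=\min\Big\{(d_J+2)\log\big(6\|f_\beta\|_\infty+19\big),\ 2d_J\log\frac{4n}{d_J}\Big\}+|J|\log\frac{2eg}{|J|}+2,
\end{equation}
where $0\log(1/0)=0$. The minimum in (\ref{comp}) has order $d_J\log(2+\|f_\beta\|_\infty\wedge\frac{n}{d_J})$. Groups of size one give ordinary sparsity.

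We write $\rho(F)=\int F\,d\rho$. The letters $c,C$ denote positive numerical constants. Estimators may be randomized. Throughout, $A$ is a uniformly random subset of $\{1,\dots,n\}$, independent of the data.

\section{Localized exponential weights for the logistic model}\label{s1}
\subsection{Estimation procedure}
The observations in $A$ are used to build a prior, which is then updated along $A^c$. For each $J$ with $d_J\ge1$ and each integer $b\ge1$, define three objects.
\begin{enumerate}
\item[(a)] The probability $\rho_A^{J,b}$ on $\{f\in V_J:\|f\|_\infty\le b\}$ whose Lebesgue density is proportional to $\exp\{-L_A(f)/(3b+6)\}$.
\item[(b)] The vector $\bar f_A^{J,b}$ whose $i$th fitted probability is $\int\pi(f_i)\,\rho_A^{J,b}(df)$.
\item[(c)] The finite set $\mathcal G_J=\{[f]:f\in V_J\}$, where the rounding $[f]$ is given by
\[
\pi([f]_i)=\frac{\lfloor M\pi(f_i)\rfloor+1}{M+1},\qquad M=\lceil n/d_J\rceil .
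\]
\end{enumerate}
Let $\delta_f$ be the point mass at $f$, and set
\[
\Pi_A=\sum_J\frac{w_J}{3}\Big(\mathrm{Unif}(\mathcal G_J)+\sum_{b\ge1}\frac{\rho_A^{J,b}+\delta_{\bar f_A^{J,b}}}{b(b+1)}\Big).
\]
When $d_J=0$ the term of index $J$ is $w_J\delta_0$. The total mass of $\Pi_A$ is at most one. For $i\notin A$, let $I(i)=\{j\notin A:j<i\}$ and define
\begin{equation}\label{est}
\pi(\hat f_i)=\frac{\int\pi(f_i)\,e^{-L_{I(i)}(f)}\,\Pi_A(df)}{\int e^{-L_{I(i)}(f)}\,\Pi_A(df)}.
\end{equation}
For $i\in A$, exchange the roles of $A$ and $A^c$. There is no tuning parameter. If design points coincide, their fitted values can be averaged without increasing the risk.

Using a Gibbs measure as a prior is Catoni's localization \cite{Cat}. Under misspecification this prior may overfit and concentrate far from the best approximation. The purpose of (b) is to cover that case. We show that overfitting forces a large expected gain from averaging probabilities, so that either (a) is a good prior or (b) already does as well as the approximation.

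\subsection{Oracle inequality}
\begin{theorem}\label{main}
For every design, every dictionary and every $f_0$, the estimator (\ref{est}) satisfies
\[
\E R(\hat f)-R(f_0)\le\inf_{\beta\in\R^p}\Big\{R(f_\beta)-R(f_0)+\frac{2\,\mathcal C(\beta)}{n}\Big\}.
\]
\end{theorem}
The inequality is both sharp and fast, and the infimum is over all of $\R^p$. The size of $f_0$ plays no role. The estimator adapts to the size of $f_\beta$ as well as to its sparsity. Like penalized selection among all subsets, it involves exponentially many models.

\subsection{Special case: $f_0$ linear}
Suppose that all groups have size $m$. For $1\le s\le g$ and $B\in[1,\infty]$, put $d=sm$ and
\[
\mathcal F(s,B)=\{f_\beta:|J(\beta)|\le s,\ \|f_\beta\|_\infty\le B\},\qquad
\psi=1\wedge\frac1n\Big[d\log\Big(2+B\wedge\frac nd\Big)+s\log\frac{eg}{s}\Big].
\]
\begin{theorem}\label{minimax}
Let $d\ge3$.
\begin{enumerate}
\item[A)] For every dictionary and every $f_0\in\mathcal F(s,B)$, $\ \E R(\hat f)-R(f_0)\le C\psi$.
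\item[B)] There is a dictionary such that every estimator $f^\sharp$ satisfies
\[
\sup_{f_0\in\mathcal F(s,B)}\PP\big(R(f^\sharp)-R(f_0)\ge c\psi\big)\ge c .
\]
\end{enumerate}
\end{theorem}
By Theorem~\ref{main}, competing with $\mathcal F(s,B)$ under an arbitrary $f_0$ has the same worst case rate. The construction giving the term $d\log(2+B\wedge n/d)$ depends only on the span of the active columns. These can be taken orthonormal, so the term is not caused by collinearity.

\begin{rmk}[The benefit of groups]
Ignoring the groups amounts to selecting $sm$ functions among $gm$. By Theorem~\ref{minimax}, when neither rate is truncated at one, knowing the groups improves the minimax risk by a factor of order
\[
\min\Big\{m,\ 1+\frac{\log(eg/s)}{\log(2+B\wedge n/d)}\Big\}.
\]
For fixed $B$ this is the Gaussian gain. For $B=\infty$ and $g/s$ polynomial in $n/d$, it is only a constant.
\end{rmk}

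\subsection{Non bounded functions}
Theorem~\ref{main} shows that boundedness can be dropped entirely. To drop it, however, the estimator has to leave the span of the dictionary.
\begin{theorem}\label{proper}
Let $2\le d\le n/2$ and $B\in[1,\infty]$. There is a dictionary such that every estimator of the form $f_{\hat\beta}$, $\hat\beta\in\R^p$, satisfies
\[
\sup_{f_0\in\mathcal F(s,B)}\PP\Big(R(f_{\hat\beta})-R(f_0)\ge c\Big(1\wedge\frac{dB}{n}\Big)\Big)\ge c .
\]
\end{theorem}
This covers the Lasso, the Group Lasso and every penalized likelihood, whatever the weights. In contrast with \cite{HKL}, the model is well specified and the design is fixed. For $B=\infty$, no such estimator is consistent uniformly over designs, even with two parameters.

\subsection{Random design}
In this subsection the pairs $(z_i,Y_i)$ are i.i.d.\ with an arbitrary law such that $z_i\in\R^d$ and $\|z_i\|_2\le1$. We take $f_\beta(z)=z^T\beta$, and $R$ is the expected logistic loss at a new observation.

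Let $b=\sqrt5B/\sqrt d$. Draw $i$ uniformly in $\{1,\dots,n\}$, and draw $A$ conditionally on $i\notin A$. Let $\xi$ be an independent Bernoulli variable with mean $(6b+13)/(6b+14)$. Then draw $\tilde\beta$ from the density proportional to
\begin{equation}\label{draw}
\exp\Big\{-\frac{L_A(f_\beta)}{3b+6}-\xi L_{I(i)}(f_\beta)-\frac{d\|\beta\|_2^2}{2B^2}\Big\}.
\end{equation}
Define $\check f$ by $\pi(\check f(z))=\E[\pi(z^T\tilde\beta)\mid\text{data}]$.

\begin{theorem}\label{random}\leavevmode
\begin{enumerate}
\item[A)] For all $n\ge2$, $d\ge1$ and $B>0$,
\[
\E R(\check f)-\min_{\|\beta\|_2\le B}R(f_\beta)\le\frac{2d}{n}\log\Big(23\Big(1+\frac{B}{\sqrt d}\Big)\Big).
\]
A randomized version computable in time polynomial in $n$, $d$ and $B$ satisfies this bound with $2/n$ added.
\item[B)] For $3\le d\le n$ and $B\ge\sqrt d$, the minimax value of this excess risk, over all estimators and all laws, lies between $c$ and $C$ times
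\[
\frac dn\log\Big(2+\frac{B}{\sqrt d}\wedge\frac nd\Big).
\]
The lower bound already holds for well specified laws.
\end{enumerate}
\end{theorem}
The proof of the inequality in A) uses only that the negative log-likelihood is convex and Lipschitz in $\beta$. It therefore extends to multinomial logistic regression, with $d$ the total number of parameters and $B$ multiplied by the Lipschitz constant.

\section{Aggregation of local leaders for the logistic model}\label{s2}
\subsection{Estimation procedure}
We return to fixed design. Sequential mixtures can be optimal in expectation and suboptimal in deviation \cite{Aud}, so we use a second procedure. As in \cite{K}, it depends on a confidence parameter $x\in[1,n]$ and on a bound $C_0\ge1$ for the candidates $f_\beta$. The value $C_0=\infty$ is allowed.

For each $J$ and each integer $1\le b\le\lceil C_0\rceil$, choose a subset $\mathcal N_{J,b}$ of $\{f\in V_J:\|f\|_\infty\le b\}$ that is a $1$-net for $\|\cdot\|_\infty$ and has at most $(2b+1)^{d_J}$ points. For $f^\circ\in\mathcal N_{J,b}$, let $\hat\rho$ minimize
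\begin{equation}\label{Q}
\sum_{i\in A}\big[-\log\rho(e^{-\ell_i})+\rho(\ell_i)\big]
\end{equation}
among probabilities on the compact cell $\{f\in V_J:\|f-f^\circ\|_\infty\le1\}$. The \emph{leader} of the cell is the vector with fitted probabilities $\int\pi(f_i)\,\hat\rho(df)$.

We aggregate two kinds of experts. Each leader receives weight $w_J/(2b(b+1)|\mathcal N_{J,b}|)$. The roundings $[f]$ with $f\in V_J$ and $\|f\|_\infty\le C_0$ share the weight $w_J/2$ equally. When $d_J=0$, the only expert is $0$, with weight $w_J$. Normalize the weights to have sum one, which can only increase them. Smooth every expert by replacing each fitted probability $q$ with $(q+x/n)/(1+2x/n)$.

Now visit the indices $i\notin A$ in increasing order. With current weights $w(h)$ on the smoothed experts $h$, predict and update by
\begin{equation}\label{soft}
\pi(\tilde f_i)=\sum_hw(h)\pi(h_i),\qquad w(h)\leftarrow w(h)\,\frac{1+e^{\ell_i(\tilde f)-\ell_i(h)}}{2}.
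\end{equation}
For $i\in A$, exchange the roles of $A$ and $A^c$.

Aggregating the leaders of a partition is due to Rakhlin, Sridharan and Tsybakov \cite{RST}. Criterion (\ref{Q}) is $Q$-aggregation \cite{Rig,LR} applied to probabilities. Update (\ref{soft}) is Soft-Bayes \cite{OLL}, and the use of its negative second order term to control deviations follows \cite{Win,HZC}. What makes the combination work here is that a cell of radius one costs $O(d_J)$ wherever it is located, however flat the loss is on it.

\subsection{Oracle inequality}
\begin{theorem}\label{dev}
For every design, every dictionary and every $f_0$, with probability at least $1-e^{-x}$,
\[
R(\tilde f)-R(f_0)\le\inf_{\|f_\beta\|_\infty\le C_0}\Big\{R(f_\beta)-R(f_0)+\frac{C\,\mathcal C(\beta)}{n}\Big\}+\frac{Cx}{n}\Big(1+C_0\wedge\log\frac nx\Big).
\]
\end{theorem}

\subsection{Special case: $f_0$ linear}
The bound $C_0$ enters the deviation term linearly, whereas it enters the complexity logarithmically. This difference is real.
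\begin{theorem}\label{devlow}
Let $3\le x\le n$ and $B\in[1,\infty]$. There is a dictionary such that every estimator $f^\sharp$ satisfies
\[
\sup_{f_0\in\mathcal F(1,B)}\PP\Big(R(f^\sharp)-R(f_0)\ge\frac{cx}{n}\Big(1+B\wedge\log\frac nx\wedge\log g\Big)\Big)>e^{-x}.
\]
\end{theorem}
Consequently, when $g\ge n$, $d\ge3$ and $C\le x\le n$, the minimax excess risk over $\mathcal F(s,B)$ at confidence $1-e^{-x}$, for the worst dictionary, has order $\psi+\frac xn(1+B\wedge\log\frac nx)$.

\section{Conclusion}
Sharp oracle inequalities with fast rates hold in the logistic model without boundedness, margin or eigenvalue assumptions. The size of the log-odds has a logarithmic cost, which is unavoidable and which governs the benefit of grouping. Our optimality statements concern the worst dictionary, and particular designs may allow better rates. Only the procedure of Theorem~\ref{random}\,A) is shown to run in polynomial time.

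\section{Proofs of main results}\label{proofs}
We use twice the elementary inequality
\begin{equation}\label{elem}
e^u-1-u\ge\frac{u^2}{2+|u|},\qquad u\in\R.
\end{equation}
For $u<0$ it is equivalent to $\tanh(|u|/2)\le|u|/2$.

\subsection{Proof of Theorem~\ref{main}}
The main step is the following lemma, in which only $A$ is random.

\begin{lemma}\label{key}
Let $\Theta\subset\R^d$ be convex with nonempty interior. Let $U,\ell_1,\dots,\ell_n$ be nonnegative convex functions on $\Theta$, with $e^{-U}$ integrable, and put $L_I=\sum_{i\in I}\ell_i$. Assume that every probability $\rho$ with density proportional to $\exp(-U-\sum_ja_j\ell_j)$, $a_j\ge0$, satisfies
\begin{equation}\label{third}
\rho\big(|\ell_i-\rho(\ell_i)|^3\big)\le b\Var_\rho(\ell_i)<\infty,\qquad i=1,\dots,n.
\end{equation}
Set $\tau=1/(3b+6)$ and $\varepsilon=1/(6b+13)$. Let $\rho_A$ have density proportional to $e^{-U-\tau L_A}$, and define
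\[
T_1=-\sum_{i\notin A}\log\rho_A(e^{-\ell_i}),\qquad T_2=-\log\rho_A(e^{-L_{A^c}}).
\]
Then, for every $\theta\in\Theta$, the numbers $t_k=\E[T_k-L_{A^c}(\theta)]$ satisfy
\[
t_2+\varepsilon t_1\le d\log(6b+13)+U(\theta).
\]
\end{lemma}

\begin{proof}
Put $\delta_{\rm in}=\E[\rho_A(L_A)-L_A(\theta)]$ and $\delta_{\rm out}=\E[\rho_A(L_{A^c})-L_{A^c}(\theta)]$.

\emph{Bound on $t_1$.} For $a\ge0$ let
\[
\kappa_i(a)=\log\rho_{A\setminus\{i\}}(e^{-a\ell_i})+a\,\rho_{A\setminus\{i\}}(\ell_i).
\]
This function does not depend on whether $i\in A$. We have $\kappa_i(0)=\kappa_i'(0)=0$, and (\ref{third}) gives $|\kappa_i'''|\le b\kappa_i''$. As in Bach's self-concordance lemma \cite{Bach}, it follows that $e^{-ba}\kappa_i''(0)\le\kappa_i''(a)\le e^{ba}\kappa_i''(0)$. Integrating and using (\ref{elem}),
\[
\kappa_i(1)\ge\frac{e^{-b}+b-1}{b^2}\,\kappa_i''(0)\ge\frac{\kappa_i''(0)}{b+2},\qquad
\kappa_i'(\tau)\le\tau e^{b\tau}\kappa_i''(0)\le\frac{e^{1/3}}{3}\,\frac{\kappa_i''(0)}{b+2}.
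\]
Hence $\kappa_i(1)\ge2\kappa_i'(\tau)$. Moreover $\kappa_i'(\tau)=\rho_{A\setminus\{i\}}(\ell_i)-\rho_{A\cup\{i\}}(\ell_i)$ and $\E L_A(\theta)=\E L_{A^c}(\theta)$, so
\[
\delta_{\rm out}-\delta_{\rm in}=\sum_i\E\big[(\mathbf 1_{i\notin A}-\mathbf 1_{i\in A})\rho_A(\ell_i)\big]=\frac12\sum_i\E\kappa_i'(\tau).
\]
Since $T_1=\sum_{i\notin A}[\rho_A(\ell_i)-\kappa_i(1)]$, we obtain
\begin{equation}\label{t1}
t_1=\delta_{\rm out}-\frac12\sum_i\E\kappa_i(1)\le\delta_{\rm out}-2(\delta_{\rm out}-\delta_{\rm in})=2\delta_{\rm in}-\delta_{\rm out}.
\end{equation}

\emph{Bound on $t_2$.} Let $\Phi=U+\tau L_A$ and $F=\Phi+L_{A^c}$. We shrink $\Theta$ towards $\theta$, as in \cite{BK,FKLMS}. Restricting the integral to $(1-\varepsilon)\theta+\varepsilon\Theta$ and using the convexity of $F$ gives
\[
\int_\Theta e^{-F}\ge\varepsilon^de^{-(1-\varepsilon)F(\theta)}\int_\Theta e^{-\varepsilon F}.
\]
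Divide by $\int e^{-\Phi}$ and apply Jensen's inequality to $\rho_A(e^{\Phi-\varepsilon F})$. This yields
\[
T_2\le d\log(1/\varepsilon)+(1-\varepsilon)F(\theta)+\varepsilon\rho_A(L_{A^c})-(1-\varepsilon)\rho_A(\Phi).
\]
Subtract $L_{A^c}(\theta)$ and take expectations. Because $U\ge0$ and $(1-\varepsilon)\tau=2\varepsilon$,
\begin{equation}\label{t2}
t_2\le d\log(1/\varepsilon)+U(\theta)+\varepsilon(\delta_{\rm out}-2\delta_{\rm in}).
\end{equation}
Adding $\varepsilon$ times (\ref{t1}) to (\ref{t2}) proves the lemma.
\end{proof}

Fix the labels and $\beta$, and write $J=J(\beta)$. The probabilities (\ref{est}) telescope and $\Pi_A$ has mass at most one, so
\begin{equation}\label{tele}
L_{A^c}(\hat f)\le-\log\int e^{-L_{A^c}(f)}\,\Pi_A(df).
\end{equation}
Suppose that $d_J\ge1$ and let $b=\max(1,\lceil\|f_\beta\|_\infty\rceil)$. On $\Theta=\{f\in V_J:\|f\|_\infty\le b\}$, each $\ell_i$ takes values in an interval of length $\log(1+e^b)-\log(1+e^{-b})=b$. Hence (\ref{third}) holds with $U=0$. Keeping in (\ref{tele}) only $\delta_{\bar f_A^{J,b}}$, or only $\rho_A^{J,b}$, gives
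\[
L_{A^c}(\hat f)\le\min(T_1,T_2)+\log\frac{3b(b+1)}{w_J}.
\]
Lemma~\ref{key} with $\theta=f_\beta$ shows that $\min(t_1,t_2)\le d_J\log(6b+13)$. Therefore
\[
\E_A[L_{A^c}(\hat f)-L_{A^c}(f_\beta)]\le(d_J+2)\log(6\|f_\beta\|_\infty+19)+\log(3/w_J).
\]
Keeping instead only the atom $[f_\beta]$ and using Lemma~\ref{grid}, the left side is also at most $2d_J\log(4n/d_J)+\log(3/w_J)$. If $d_J=0$, it is at most $\log(1/w_J)$. Since $\log(3/w_J)\le|J|\log(2eg/|J|)+2$, it is at most $\mathcal C(\beta)$ in all cases. The sets $A$ and $A^c$ have the same law, so for \emph{every} vector of labels
\begin{equation}\label{path}
\E_A\sum_{i=1}^n\ell_i(\hat f)\le\sum_{i=1}^n\ell_i(f_\beta)+2\,\mathcal C(\beta).
\end{equation}
Finally, $\hat f_i$ does not depend on $Y_i$, so $\E\sum_i\ell_i(\hat f)=n\E R(\hat f)$. Taking expectations in (\ref{path}) completes the proof. $\blacksquare$

\subsection{Proof of Theorem~\ref{minimax}}
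Part A) follows from Theorem~\ref{main}, applied to the true $\beta$ and to $\beta=0$. We use that $u\mapsto u\log(2+B\wedge n/u)$ is nondecreasing and that $R(0)-R(f_0)\le\log2$.

For B), it suffices to obtain each term of $\psi$ with its own dictionary. In all our lower bounds the design contains disjoint blocks, and unspecified entries of the dictionary are zero. The \emph{loss} of a block is the sum of the divergences $\kl$ over its points. We draw $f_0$ independently across blocks and use the following consequence of Markov's inequality.
\begin{itemize}
\item[$(*)$] If each of $D$ blocks has loss at least $T$ with probability at least $\alpha$, then the total loss is at least $\alpha DT/2$ with probability at least $\alpha/2$. The same then holds for some fixed $f_0$.
\end{itemize}

\emph{Cubes.} Suppose that $\mathcal F(s,B)$ contains all sign vectors on $D$ points. Draw the signs uniformly and treat each point as a block. Given the labels, both values of a sign have probability at least $\pi(-1)>1/4$. For one of them, Pinsker's inequality gives a loss of at least $(\pi(1)-\pi(-1))^2/2>1/10$. By $(*)$ we get a lower bound $cD/n$.

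Indicators of single points give $D=d\wedge n$. If $g\ge2s$ and $s\le n$, take instead $s$ disjoint sets of $N=\lfloor\log_2(g/s)\rfloor\wedge\lfloor n/s\rfloor$ points. Give each set $2^N$ groups, whose first functions are the sign vectors on that set. Then $D=sN\ge c\,(n\wedge s\log(eg/s))$. If $g<2s$ or $s>n$, the first choice already has this order.

\emph{Hidden points.} Let $K=\lfloor B^{1/3}\wedge n/d\rfloor$. If $K<e^{12}$, the cubes suffice. Otherwise take $D=\lfloor d/3\rfloor$ blocks, each with points $j=1,\dots,K$. Give each block the three functions $1,j,j^2$, all placed in the first $s$ groups. On a block, draw $k$ uniformly in $\{1,\dots,K\}$ and set
\begin{equation}\label{spike}
f_0(j)=-K(j-k)^2 .
\end{equation}
Then $\|f_0\|_\infty\le K^3\le B$. The success probability is $1/2$ at $k$ and at most $e^{-K}\le1/K$ elsewhere.

For later use, allow $N_j$ labels to be observed at point $j$, with $\sum_jN_j\le2K$. Here $N_j=1$. At least $K/2$ indices $k$ have $N_k\le4$. For each of them, all labels of the block vanish with probability at least $2^{-4}(1-2Ke^{-K})\ge2^{-5}$. Condition on the data outside the block and on the randomization of the estimator. When all labels of the block vanish, the fitted probabilities form a fixed vector $q$. By Lemma~\ref{hedge}, this vector has loss at least $\frac12\log K-3\ge\frac14\log K$ for all but $K/4$ values of $k$. The block therefore has loss at least $\frac14\log K$ with probability at least $2^{-7}$. Since $\log K\ge c\log(2+B\wedge n/d)$, $(*)$ completes the proof. $\blacksquare$

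\subsection{Proof of Theorem~\ref{proper}}
Let $a=B\wedge n/d\ge1$, $D=\lfloor d/2\rfloor$ and $N=\lfloor n/D\rfloor-2\ge n/(2d)$. Each of the $D$ blocks has two functions of its own. Their values are $(1,1)$ and $(1,-1)$ at two special points, and $(2/a,0)$ at $N$ further points. The true coefficients are $(-a/2,\pm a/2)$, with a uniform sign. Thus $f_0=-1$ at the $N$ points, while at the special points it equals $0$ and $-a$ in a random order.

With probability at least $1/4$ both special labels vanish, and the sign is then still uniform given the data. Let $(u,v)$ be the fitted coefficients.

If $u\ge-a/4$, the fitted value at the $N$ points is at least $-1/2$. By Pinsker's inequality the loss is at least $N/50\ge a/100$.

If $u<-a/4$, one of the values $u\pm v$ is below $-a/4$. With conditional probability at least $1/2$, such a value is fitted at the point where $f_0=0$. The loss is then at least $\kl(1/2,\pi(-a/4))=\log\cosh(a/8)\ge ca$.

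Each block thus has loss at least $ca$ with probability at least $1/8$, and $(*)$ applies. $\blacksquare$

\subsection{Proof of Theorem~\ref{random}}
\emph{Upper bound in A).} Take $\Theta=\R^d$ and $U(\beta)=\|\beta\|_2^2/(2v^2)$, where $v=B/\sqrt d$. By the Brascamp--Lieb inequality \cite{BL}, every $\rho$ in Lemma~\ref{key} satisfies $\Var_\rho(F)\le v^2\rho(\|\nabla F\|_2^2)$. The function $W=\ell_i-\rho(\ell_i)$ is $1$-Lipschitz, so $\rho(W^2)\le v^2$ and
\[
\rho(W^4)=\Var_\rho(W^2)+\rho(W^2)^2\le5v^2\rho(W^2).
\]
By the Cauchy--Schwarz inequality, (\ref{third}) holds with $b=\sqrt5v$.

Let $f^{i,A,\xi}$ be the function whose fitted probability is the mean of $\pi(z^T\beta)$ under (\ref{draw}). Then $\sum_{i\notin A}\ell_i(f^{i,A,\xi})$ equals $T_1$ for $\xi=0$ and $T_2$ for $\xi=1$. The function $f^{i,A,\xi}$ does not depend on $(z_i,Y_i)$. Take $\theta=\beta$ with $\|\beta\|_2\le B$ in Lemma~\ref{key} and average over the data:
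\[
\frac n2\,\E\big[R(f^{i,A,\xi})-R(f_\beta)\big]=\frac{\E[t_2+\varepsilon t_1]}{1+\varepsilon}\le d\log(6\sqrt5v+13)+\frac d2\le d\log(23(1+v)).
\]
The loss is convex in the fitted probability, so $\E R(\check f)\le\E R(f^{i,A,\xi})$.

\emph{Computation.} Draw $n$ independent copies $\tilde\beta_k$ of $\tilde\beta$, and use the fitted probability $(1+\sum_k\pi(z^T\tilde\beta_k))/(n+2)$. If $X_1,\dots,X_n\in[0,1]$ are independent with mean $q$, convexity gives
\[
\E\frac{q}{1+\sum_kX_k}\le\E\frac{q}{1+\mathrm{Bin}(n,q)}\le\frac1{n+1}.
\]
By Jensen's inequality, the expected loss for either label increases by at most $\log\frac{n+2}{n+1}\le1/n$. The density (\ref{draw}) is smooth and strongly log-concave, with condition number at most $1+nv^2$. It can be sampled in polynomial time within total variation $n^{-3}$ \cite{LV}. The loss is at most $\log(n+2)$, so this adds at most $n^{-2}\log(n+2)\le1/n$.

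\emph{Upper bound in B).} In view of A), it remains to attain $C(d/n)\log(2+n/d)$. Insert the new covariate at a uniformly random position in the sample. Apply (\ref{est}) to these $n+1$ points with a single group, and return the value fitted at the new point. This value does not use the new label. By exchangeability and (\ref{path}), the excess risk is at most $[4d\log(4(n+1)/d)+8]/(n+1)$.

\emph{Lower bound in B).} Give each design point below probability $1/n$, and put the remaining mass at $z=0$. The excess risk is then at least $1/n$ times the sum of the losses of the blocks.

First use the $d$ basis vectors and a uniform $\beta\in\{\pm1\}^d$. Each point is unobserved with probability at least $1/4$, so the cube argument gives $cd/n$.

Next let $K=\lfloor(B/\sqrt{6d})^{1/3}\wedge n/d\rfloor$. We may assume $K\ge e^{12}$. Use $\lfloor d/3\rfloor$ blocks on disjoint triples of coordinates, with points $(1,j/K,j^2/K^2)/\sqrt3$. The coefficients of (\ref{spike}) have norm at most $\sqrt{18}K^3$ in each block, hence $\|\beta\|_2\le\sqrt{6d}K^3\le B$. By Markov's inequality, a block receives at most $2K$ observations with probability at least $1/2$. Conditionally on the covariates, the hidden point argument applies, and gives $c\,d\log K/n$. $\blacksquare$

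\subsection{Proof of Theorem~\ref{dev}}
We first control the leader of one cell by an offset Rademacher process, in the manner of \cite{LRS}.

\begin{lemma}\label{leader}
Let $h$ be the leader of a cell in $V_J$, before smoothing, and let $f^*$ be a fixed element of that cell. With $\lambda_0=e^{-16}/128$,
\[
\E\exp\{\lambda_0[r_{A^c}(h)-r_{A^c}(f^*)]\}\le2^{d_J/2}.
\]
\end{lemma}

\begin{proof}
Given $A$, the leader is independent of the labels in $A^c$. By Jensen's inequality, it suffices to prove the bound with $L_{A^c}$ in place of $r_{A^c}$, for fixed labels. Put
\[
u_i(f)=\ell_i(f)-\ell_i(f^*),\qquad\bar u_i(\rho)=-\log\rho(e^{-u_i}),\qquad v_i(\rho)=\rho(u_i^2).
\]
The values of $u_i$ and $\bar u_i$ lie in an interval of length at most $2$ that contains $0$. Also $\ell_i(h)-\ell_i(f^*)=\bar u_i(\hat\rho)$.

Differentiating (\ref{Q}) at $\hat\rho$ in the direction of $\delta_{f^*}$ gives $\sum_{i\in A}[e^{\bar u_i}-1+\hat\rho(u_i)]\le0$. By (\ref{elem}), $e^{\bar u_i}-1\ge\bar u_i+\bar u_i^2/4$. Since $\hat\rho(e^{\bar u_i-u_i})=1$, (\ref{elem}) also gives $\hat\rho(u_i)\ge\bar u_i+\hat\rho((u_i-\bar u_i)^2)/4$. As $u_i^2\le2\bar u_i^2+2(u_i-\bar u_i)^2$, we obtain
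\[
\sum_{i\in A}\big[\bar u_i(\hat\rho)+v_i(\hat\rho)/16\big]\le0 .
\]
The signs $\sigma_i=\mathbf 1_{i\notin A}-\mathbf 1_{i\in A}$ are independent and uniform. Subtracting the last sum shows that $\sum_{i\notin A}\bar u_i(\hat\rho)\le M_1+M_2$, where
\[
M_1=\sup_\rho\sum_{i=1}^n\Big[\sigma_i\bar u_i(\rho)-\frac{v_i(\rho)}{64}\Big],\qquad
M_2=\sup_\rho\sum_{i=1}^n\Big[\frac{\sigma_iv_i(\rho)}{32}-\frac{v_i(\rho)}{64}\Big].
\]

We bound their exponential moments with Lemma~\ref{contr}. The logarithm is $e^2$-Lipschitz on $[e^{-2},\infty)$, so in $M_1$ we may replace $\bar u_i(\rho)$ by $e^2\rho(1-e^{-u_i})$. Both expressions are then linear in $\rho$, and the suprema may be taken over the points $f$ of the cell.

View $\ell_i$ as a function of $f_i$ and set $y_i(f)=|\ell_i'(f_i^*)|\,(f_i-f_i^*)$. Since $|\ell_i''|\le|\ell_i'|$, the derivative $\ell_i'$ stays within a factor $e^2$ of $\ell_i'(f_i^*)$ on the cell. Hence $|u_i|\ge e^{-2}|y_i|$. Moreover, $e^2(1-e^{-u_i})$ and $u_i^2/32$ are $e^6$-Lipschitz functions of $y_i$ that vanish at $0$. The vector $y(f)$ lies in a subspace $W$ of dimension at most $d_J$, which does not depend on $A$. Let $P$ be the orthogonal projection on $W$. By Lemma~\ref{contr} again, the exponential moments of $M_1$ and $M_2$ are at most those of
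\[
\sup_{y\in W}\Big[e^6\langle\sigma,y\rangle-\frac{e^{-4}}{64}\|y\|_2^2\Big]=16e^{16}\|P\sigma\|_2^2 .
\]
Let $\gamma$ be an independent standard Gaussian vector. The Cauchy--Schwarz inequality and $\cosh t\le e^{t^2/2}$ give
\[
\E e^{\lambda_0(M_1+M_2)}\le\E e^{\|P\sigma\|_2^2/4}=\E e^{\langle P\gamma,\sigma\rangle/\sqrt2}\le\E e^{\|P\gamma\|_2^2/4}\le2^{d_J/2}.\qedhere
\]
\end{proof}

We turn to the aggregation step. Put $\Lambda=4+C_0\wedge\log(n/x)$. Leaders and roundings are bounded by $C_0+2$. Smoothing moves their fitted probabilities towards $1/2$ and gives each label probability at least $x/(3n)$. Hence every expert, and therefore $\tilde f$, gives each label probability at least $e^{-\Lambda}$.

Fix an expert $h$ with initial weight $w_0(h)$. For $i\notin A$ set
\[
H_i=\ell_i(\tilde f)-\ell_i(h)\in[-\Lambda,\Lambda],\qquad S_i=2\log\frac{1+e^{H_i}}2 .
\]
Update (\ref{soft}) preserves the total weight. The final weight of $h$ is thus at most one, which means that
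\begin{equation}\label{sumS}
\sum_{i\notin A}S_i\le2\log(1/w_0(h)).
\end{equation}
We have $|S_i|\le2|H_i|$. Using $\tanh t\ge t/(1+t)$ for $t\ge0$,
\[
S_i-H_i=2\log\cosh(H_i/2)\ge\frac{H_i^2}{4+2|H_i|}\ge\lambda S_i^2,\qquad\text{where }\lambda=\frac1{12\Lambda}.
\]
Therefore $e^{-\lambda S_i}\le1-\lambda S_i+\lambda^2S_i^2\le1-\lambda H_i$. Let $\E_i$ denote expectation given $A$ and the labels in $A\cup I(i)$. Then $\E_ie^{\lambda(\E_iH_i-S_i)}\le1$, and $\sum_{i\notin A}\E_iH_i=r_{A^c}(\tilde f)-r_{A^c}(h)$. By Markov's inequality and (\ref{sumS}), with probability at least $1-e^{-t}$,
\begin{equation}\label{agg}
r_{A^c}(\tilde f)-r_{A^c}(h)\le2\log(1/w_0(h))+12\Lambda t .
\end{equation}

Fix $\beta$ with $\|f_\beta\|_\infty\le C_0$, and let $J=J(\beta)$. If the first term attains the minimum in (\ref{comp}), take for $h$ the leader of a cell containing $f_\beta$, with $b=\max(1,\lceil\|f_\beta\|_\infty\rceil)$. Otherwise take $[f_\beta]$, or $0$ when $d_J=0$. In each case $\log(1/w_0(h))\le\mathcal C(\beta)$. Smoothing adds at most $2x/n$ to each loss. By Lemma~\ref{leader} or Lemma~\ref{grid}, with probability at least $1-e^{-t}$,
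\begin{equation}\label{lead}
r_{A^c}(h)-r_{A^c}(f_\beta)\le(d_J+t)/\lambda_0+2x .
\end{equation}
Take $t=x+\log4$, and add (\ref{agg}), (\ref{lead}) and their analogues on $A$. Since $d_J\le\mathcal C(\beta)$ and $x\ge1$, with probability at least $1-e^{-x}$,
\[
n[R(\tilde f)-R(f_\beta)]\le C\,\mathcal C(\beta)+C\Lambda x .
\]
It remains to choose a deterministic $\beta$ within $1/n$ of the infimum. $\blacksquare$

\subsection{Proof of Theorem~\ref{devlow}}
Let $N=\lfloor x/3\rfloor$ and $K=\lfloor g\wedge(n/x)\wedge e^B\rfloor$.

Suppose that $K\ge e^{12}$, and take $K$ clusters of $N$ points. Let the first function of group $k\le K$ equal $0$ on cluster $k$ and $-\log K$ on the other clusters. When $f_0$ is this function, all labels in the clusters vanish with probability $2^{-N}(1+1/K)^{-N(K-1)}\ge(2e)^{-N}$. On this event the law of the estimator does not depend on $k$. Averaging the fitted probabilities within clusters can only reduce the loss. By Lemma~\ref{hedge}, there is a $k$ for which the loss is at least $\frac N4\log K$ with probability at least $\frac34(2e)^{-N}>e^{-x}$.

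If $K<e^{12}$, it suffices to obtain a loss $cx$. Use the two functions equal to $1$ and to $-1$ on $N$ points. Under either one, these $N$ labels vanish with probability at least $4^{-N}$. Any fitted vector has loss at least $N/10$ for one of the two. For one of them, this loss therefore occurs with probability at least $4^{-N}/2>e^{-x}$. $\blacksquare$

\section{Appendix}
\begin{lemma}\label{grid}
Let $d=d_J\ge1$. For all $f\in V_J$, all $I$ and all labels, $L_I([f])\le L_I(f)+d$. Moreover $d+\log|\mathcal G_J|\le2d\log(4n/d)$.
\end{lemma}
\begin{proof}
The rounding gives each label at least $M/(M+1)$ times the probability given by $f$. The total increase of the loss is thus at most $n/M\le d$.

The vector $[f]$ is determined by the set $\{(i,k):1\le k<M,\ f_i-\pi^{-1}(k/M)\ge0\}$. The nonnegativity sets of a translate of a $d$-dimensional space of functions have VC dimension at most $d$ \cite{WD}. Sauer's lemma gives $|\mathcal G_J|\le(enM/d)^d\le(2en^2/d^2)^d$, and $2e^2\le16$.
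\end{proof}

The next lemma measures the cost of not knowing where an unseen success may occur. Arguments of this kind are familiar for discrete distributions; see \cite{Mou}.
\begin{lemma}\label{hedge}
For $k=1,\dots,K$, let $a^k\in[0,1]^K$ satisfy $a^k_k=1/2$ and $a^k_j\le1/K$ for $j\ne k$. For every $q\in[0,1]^K$, all but at most $K/4$ indices $k$ satisfy $\sum_j\kl(a_j^k,q_j)\ge\frac12\log K-3$.
\end{lemma}
\begin{proof}
Let $Q=\sum_jq_j$, which we may assume positive. All but at most $K/4$ indices satisfy $q_k\le4Q/K$. We have $\kl(1/2,q_k)\ge\frac12\log(1/q_k)-\log2$ and $\kl(a,q_j)\ge(\sqrt a-\sqrt{q_j})^2\ge q_j/2-a$. For these indices the sum is therefore at least
\[
\frac12\log\frac{K}{4Q}-\log2+\frac{Q-1}2-1\ge\frac12\log K-3,
\]
because $Q-\log Q\ge1$.
\end{proof}

The last lemma is the contraction principle of Ledoux and Talagrand \cite{LT}, with an offset.
\begin{lemma}\label{contr}
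Let $\omega,a_i,a_i'$ be bounded real functions on a set, with $|a_i|\le|a_i'|$ and $|a_i(t)-a_i(u)|\le|a_i'(t)-a_i'(u)|$ for all $t,u$. For independent uniform signs $\sigma_i$ and $\lambda>0$,
\[
\E\exp\Big\{\lambda\sup\Big(\omega+\sum_i\sigma_ia_i\Big)\Big\}\le\E\exp\Big\{\lambda\sup\Big(\omega+\sum_i\sigma_ia_i'\Big)\Big\}.
\]
\end{lemma}
\begin{proof}
By conditioning, it suffices to treat one sign. Put $P_\pm=\sup(\omega\pm a)$ and $P'_\pm=\sup(\omega\pm a')$. Then
\[
P_++P_-=\sup_{t,u}\big[\omega(t)+\omega(u)+|a(t)-a(u)|\big]\le P'_++P'_-,
\]
and $\max(P_+,P_-)=\sup(\omega+|a|)\le\max(P'_+,P'_-)$. These two inequalities imply $F(P_+)+F(P_-)\le F(P'_+)+F(P'_-)$ for every increasing convex $F$.
\end{proof}

\end{document}
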